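# A Short Proof of the O(B/N) Error Bound for Bounded Bandlimited Graph Signals From Single-Bit Noisy Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal of bandwidth $B$ on a graph with $N$ nodes takes values in $[-1,1]$. Each node reports the sign of its value after independent Gaussian noise of a known, common, positive variance is added. Goyal and Kumar showed that a clipped low-pass recursion estimates the signal with mean-squared error $O(B/N)$ per node, provided that its contraction factor $\alpha$ satisfies $\alpha^2<1/2$. We give a short, self-contained proof, valid whenever $\alpha<1$ and with a constant no larger than theirs. Earlier proofs track the distance between a noisy recursion and a noiseless one. Here the noiseless recursion is replaced by a single evaluation of the noisy map at the true signal. A separate argument shows that, for $\alpha<1$, the constant can be taken independent of the step size.**

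***Index Terms*—graph signal processing, single-bit quantization, estimation, contraction mapping**

## I. Introduction

A graph signal is bandlimited when it is a combination of the first few eigenvectors of the graph Laplacian [1]. Such a signal has far fewer degrees of freedom than the graph has nodes. One may therefore hope to estimate it even if each node reports only the sign of a noisy reading.

In continuous time, estimation from noisy signs was studied by Masry [2]. Landau and Miranker [3] recovered a companded bandlimited signal by iteration, and Kumar and Prabhakaran [4] adapted their method to single-bit samples. Goyal and Kumar [5] carried it over to graphs. Their main theorem concerns a bounded bandlimited signal in Gaussian noise, and a recursion with step size $\gamma$ and contraction factor $\alpha$. It states that, if $\alpha^2<1/2$, the limit of the recursion has a per-node mean-squared error of at most

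$$\frac{2\gamma^2}{1-2\alpha^2}\,\frac{B}{4N}. \tag{1}$$

The proof in [5] introduces a second recursion, driven by noiseless data, and bounds the mean-squared distance between the two from step to step. The shortest analysis of this kind that we know is a later one by the same authors, for quantized Fourier samples [6, Theorem IV.1]. By postponing the squaring, it obtains the factor $\gamma^2/(1-\alpha)^2$ for all $\alpha<1$, so that improvement is due to them. However, it still needs both recursions, the convergence of each, a separate estimate of their difference, and a passage to the limit in that estimate.

Juditsky and Nemirovski [7, Proposition 4.1] bound the error of a variational inequality estimator by the noise at the true signal. Lou et al. [8] do likewise for an extragradient method. The result of [7] yields the rate $B/N$ in the present model, but for a different estimator, which is constrained to be both bounded and bandlimited. The recursion of [5] clips after filtering and does not enforce this joint constraint.

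**Main contributions:** (i) We prove the theorem of [5], for the same estimator and for all $\alpha<1$, using one map, one sequence and one Lipschitz estimate. The observation is that the noisy map moves the true signal by at most $\gamma$ times the norm of the low-pass part of the quantization noise. The textbook residual estimate for contractions [9], a case of Palais's fundamental contraction inequality [10], then finishes the proof. That estimate is not new, and we derive it in the line where it is used. (ii) Under the same assumptions, we remove the dependence of the constant on $\gamma$ by adapting the monotonicity argument of [7] to the clipped recursion. Part (i) does not use part (ii). The node selection scheme in [5] is a separate topic and is not treated here.

**Outline:** Sec. II fixes notation and Sec. III describes the observations. The complete proof of the main theorem is in Sec. IV. The constant is refined in Sec. V, and Sec. VI concludes.

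## II. Background on Graph Signals

Let $u_1,\dots,u_N\in\mathbb R^N$ be orthonormal eigenvectors of the Laplacian of an undirected graph, ordered by increasing eigenvalue. The low-pass filter of bandwidth $B$ is the orthogonal projection

$$\mathbf P=\sum_{l=1}^{B}u_lu_l^{\mathrm T}.$$

A signal $g\in\mathbb R^N$ has bandwidth $B$ if $\mathbf Pg=g$.

Throughout, $\|\cdot\|$ is the Euclidean norm. Scalar functions and the addition of scalars act entrywise on vectors. We write $\operatorname{clip}(t)=\max\{-1,\min\{t,1\}\}$. Neither $\mathbf P$ nor $\operatorname{clip}$ increases Euclidean distances.

## III. Signal and Observation Model

The unknown signal satisfies

$$\mathbf Pg=g,\qquad g\in[-1,1]^N. \tag{2}$$

Node $i$ reports

$$X(i)=\mathbb 1\big(g(i)+W(i)+W_d(i)>0\big)-\tfrac12,$$

where the noise $W$ and the dither $W_d$ are independent, zero-mean, white and Gaussian. Their total variance $s^2=\sigma^2+\sigma_d^2$ is known and positive, and $\sigma_d=0$ is allowed. Let $F$ and $f$ be the distribution function and the density of $\mathcal N(0,s^2)$.

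By the symmetry of $f$, the bit $X(i)+\frac12$ equals one with probability $F(g(i))$. Hence the quantization noise

$$Z:=X+\tfrac12-F(g)$$

has independent entries with mean zero and variance at most $\frac14$.

As in the final bound of [5], the error of an estimate $G$ is averaged over the nodes:

$$\mathrm{MSE}=\frac1N\,\mathbb E\|G-g\|^2.$$

## IV. The Recursion and Its Error

**Definition 1** (the estimator of [5]). *For a step size $\gamma>0$ and $m\in[-1,1]^N$, let*

$$T(m):=\operatorname{clip}\Big\{\mathbf P\Big(m-\gamma F(m)+\gamma\big(X+\tfrac12\big)\Big)\Big\}.$$

*Set $G_0=0$ and $G_{k+1}=T(G_k)$, and define $\alpha:=\max_{|t|\le1}|1-\gamma f(t)|$.*

By the linearity of $\mathbf P$, this is exactly the recursion of [5], where $\mathbf PX$ is denoted by $\vec Y$ and the limit by $\vec G_{\text{1-bit}}$.

**Proposition 1.** *In the model of Sec. III, suppose that $\alpha<1$. Then $G_k$ converges to a limit $G$ for every realization of the bits, and*

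$$\frac1N\,\mathbb E\|G-g\|^2\le\frac{\gamma^2}{(1-\alpha)^2}\,\frac{B}{4N}. \tag{3}$$

*Proof.* The vectors $u_l$ are orthonormal and the entries of $Z$ are independent and centered, so

$$\mathbb E\|\mathbf PZ\|^2=\sum_{l=1}^B\operatorname{var}\big(u_l^{\mathrm T}Z\big)\le\sum_{l=1}^B\frac{\|u_l\|^2}{4}=\frac B4. \tag{4}$$

Now fix the bits. On $[-1,1]$, the function $t-\gamma F(t)$ has slope at most $\alpha$ in magnitude. The map $T$ applies this function to each entry, followed by a translation, $\mathbf P$ and $\operatorname{clip}$, none of which increases distances. Thus $T$ is $\alpha$-Lipschitz from $[-1,1]^N$ to itself. The steps $\|G_{k+1}-G_k\|\le\alpha^k\|G_1\|$ are therefore summable, so $G_k$ converges to some $G\in[-1,1]^N$, and $T(G)=G$ by continuity.

Finally, apply $T$ to the true signal. By (2), we have $T(g)=\operatorname{clip}(g+\gamma\mathbf PZ)$ and $g=\operatorname{clip}(g)$. Hence

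$$\|G-g\|\le\|T(G)-T(g)\|+\|T(g)-g\|\le\alpha\|G-g\|+\gamma\|\mathbf PZ\|.$$

So $\|G-g\|\le\gamma\|\mathbf PZ\|/(1-\alpha)$. Squaring and using (4) gives (3). □

Proposition 1 contains the theorem of [5] with its constant. Indeed,

$$2(1-\alpha)^2-(1-2\alpha^2)=(1-2\alpha)^2\ge0,$$

so the right side of (3) is at most (1) whenever $\alpha^2<1/2$. Noiseless recovery is also covered. The last two paragraphs of the proof hold for any fixed vector $X$, and taking $X=F(g)-\frac12$ gives $Z=0$ and $G=g$.

It remains to choose the step size. Since $0<f(1)\le f(t)\le f(0)$ on $[-1,1]$, the condition $\alpha<1$ is equivalent to

$$0<\gamma<\frac{2}{f(0)}. \tag{5}$$

An admissible step size thus exists for every $s>0$, with or without dither. For example, $\gamma=1/f(0)$ gives $\gamma/(1-\alpha)=1/f(1)$. This depends only on $s$, so the error is $O(B/N)$ uniformly over graphs and over signals satisfying (2).

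## V. A Constant Independent of the Step Size

The proof of the main theorem is complete, and this section is a supplement. The bound (3) diverges as $\gamma$ approaches $2/f(0)$, which is the regime recommended in [6] for the analogous recursion. The error itself stays of order $B/N$.

**Proposition 2.** *In the model of Sec. III, for every $\gamma$ satisfying (5), the limit $G$ obeys*

$$\frac1N\,\mathbb E\|G-g\|^2\le\frac{1}{f(1)^2}\,\frac{B}{4N}=\frac{\pi s^2e^{1/s^2}}{2}\,\frac BN. \tag{6}$$

*Proof.* Write $G=T(G)=\operatorname{clip}(R)$, where $R$ is the vector inside the braces in Definition 1 at $m=G$. Put $a=R-g$, $b=G-g$ and $\kappa=f(1)$. Then

$$a=\mathbf P\big(b-\gamma(F(G)-F(g))+\gamma Z\big). \tag{7}$$

Because $|g(i)|\le1$, each $b(i)$ lies between $0$ and $a(i)$. Together with $f\ge\kappa$ on $[-1,1]$, this gives

$$\langle a,a-b\rangle\ge\|a-b\|^2,\qquad\langle a,F(G)-F(g)\rangle\ge\kappa\langle a,b\rangle.$$

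Take the inner product of (7) with $a=\mathbf Pa$. Since $\gamma\kappa<2$ by (5),

$$\begin{aligned}
\gamma\langle a,\mathbf PZ\rangle&=\langle a,a-b\rangle+\gamma\langle a,F(G)-F(g)\rangle\\
&\ge\frac{\gamma\kappa}{2}\|a-b\|^2+\gamma\kappa\langle a,b\rangle\\
&=\frac{\gamma\kappa}{2}\big(\|a\|^2+\|b\|^2\big)\ \ge\ \gamma\kappa\|a\|\,\|b\|.
\end{aligned}$$

If $a\ne0$, the Cauchy–Schwarz inequality yields $\kappa\|b\|\le\|\mathbf PZ\|$. If $a=0$, then $b=0$ and the same bound holds. Now use (4). □

As $\alpha\ge1-\gamma f(1)$, the bound (6) is never weaker than (3). Its constant is smallest at $s=1$, where it equals $\pi e/2$. Dither therefore improves this bound only when $\sigma<1$, and the best choice is then $\sigma_d^2=1-\sigma^2$.

## VI. Conclusions

For a bounded bandlimited graph signal observed through one bit per node in white Gaussian noise, the $O(B/N)$ theorem of Goyal and Kumar follows from three facts. The projected quantization noise has expected energy at most $B/4$. The map used by the algorithm is a contraction when the step size satisfies (5). That map moves the true signal by at most $\gamma$ times the norm of the projected noise. No noiseless recursion is needed. Over the same range of step sizes, the error is also at most $B/(4Nf(1)^2)$.
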